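# The Price of Information for Intermediate States in Contract Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal who observes the intermediate states of a delegated task can pay or terminate halfway. If she can commit, this information can only help her. However, a state that both parties see is also an occasion to rewrite the contract, and a threat to terminate a valuable project does not survive renegotiation. We determine, up to a constant factor, how much this can cost.

We study $H$-stage processes with at most $N$ actions per state, risk-neutral parties and limited liability. Contracts may use public lotteries and must be renegotiation-proof in the usual recursive sense. The best such contract always earns a $1/(8NH^2)$ fraction of the first-best welfare, whatever the number of states. The quadratic loss is unavoidable. For all $N,H\ge2$, there is a process in which a principal who sees only the outcome earns the entire welfare, while one who sees every state earns an $O(1/(NH^2))$ fraction. With two stages, the supremum of the ratio between their profits is exactly the number of final actions. Finally, for every fixed $N\ge2$, it is #P-hard under Turing reductions to tell whether the information costs nothing or costs a factor $\Omega(NH^2)$.

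**Keywords:** Contract Design, Renegotiation

## 1 Introduction

Contract theory asks how a principal should pay an agent whose actions she cannot see. In the basic model, she observes one outcome and pays according to it. Because payments cannot be negative, she must usually leave the agent a rent, and her profit falls short of the available welfare.

Zhang and Fang [17] add an observable intermediate state to this model and ask whether, when and by how much it benefits the principal. They study pay-halfway contracts, which pay at intermediate states, and terminate-halfway contracts, which stop at some of them. Both can earn far more than a standard, outcome-based contract.

These comparisons assume that the contract is carried out as written. However, suppose the process reaches a state marked for termination while the project still has value. Both parties see the state, and both would gain by agreeing to continue. The agent anticipates this, so he may steer the process toward states where the principal will want to offer him a large rent. A principal who never sees the state does not face this temptation.

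It is known that information can hurt for reasons of this kind [5, 6]. To our knowledge, the worst-case size of the harm in general multi-stage processes has not been determined. The difficulty is that every stage can inherit the rents of later stages and add to them. We show that the worst-case loss grows quadratically with the number of stages.

### 1.1 Main Results

We call a contract *credible* if it is renegotiation-proof: at no state can it be Pareto-improved by another contract whose own continuations are credible. Contracts may depend on the history and may use public lotteries. As in [17], both parties are risk-neutral, transfers are nonnegative, and every state has a zero-cost action. Rewards are nonnegative.

For processes with $H$ stages and at most $N$ actions per state, we prove the following.

- **A quadratic guarantee.** Some credible contract earns at least $1/(8NH^2)$ of the first-best welfare. The numbers of states and outcomes play no role (Theorem 1).
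- **A bound for each instance.** The value of commitment is at most the largest ratio of total surplus to profit among the optimal credible contracts of the intermediate states (Theorem 2). In the two-stage model of [17], the worst case is exactly the number of final actions (Claim 1).
- **A matching loss from observation.** For all $N,H\ge2$, there is a process in which a standard contract earns the entire welfare, while every credible contract earns an $O(1/(NH^2))$ fraction (Theorem 3).
- **A matching computational threshold.** For every fixed $N\ge2$, approximating the optimal credible profit within a sufficiently small constant times $NH^2$ is #P-hard. With two actions and rewards in $[0,1]$, so is approximating it within an additive $1/200$ (Theorem 4).

### 1.2 Related Works

**Contract Design with Commitment.** In one stage, the worst-case ratio of welfare to profit is the number of actions; see Balmaceda et al. [1] and Dütting, Roughgarden and Talgam-Cohen [7]. Their equal-profit examples underlie our ladder construction. For two stages with $S$ intermediate states, $N_1$ initial actions and $N_2$ final actions, Zhang and Fang [17] bound the ratio for standard contracts by $O(SN_1N_2)$. Cetemen et al. [4] study the use and timing of one interim review under commitment.

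**Renegotiation.** Our solution concept is the standard finite-horizon one. It goes back to Bernheim and Ray [2], and Wang [15] and Zhao [18] study it for dynamic contracts. Crémer [5] and Dewatripont and Maskin [6] show that limiting information can substitute for commitment. Fudenberg, Holmström and Milgrom [9] give conditions under which long-term commitment is unnecessary; limited liability can violate them. Closest to our model, Ohlendorf and Schmitz [13] study two periods with risk neutrality and limited liability, and show that renegotiation can make a principal prefer a worse project. Our contribution is the worst-case magnitude of these effects and their computational complexity.

**Contract Theory in MDPs.** Bollini et al. [3] compute additively near-optimal history-dependent contracts in polynomial time, assuming commitment and bounded payments. Ivanov et al. [11] and Wu et al. [16] study contracts chosen step by step. In our setting, long-term promises are binding but can be changed by mutual consent. We use the promised-utility recursion of Spear and Srivastava [14]. Theorem 2 adapts the device of mixing a contract with the one that hands over the whole reward, used in [8, 3] to restore incentive compatibility.

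## 2 Setup

### 2.1 Model

An *$H$-stage delegation process* has a finite acyclic set of states and an initial state, called the root. Every path contains at most $H$ transitions. A terminal state $m$ is an *outcome* and gives the principal a reward $r_m\ge0$. States other than the root and the outcomes are *intermediate*.

At a nonterminal state, the agent privately chooses one of at most $N$ actions. Action $a$ costs him $c_a\ge0$ and leads to successor $x$ with probability $F_{a,x}$. Every such state has a null action of cost zero. The agent sees the states, both parties are risk-neutral, and there is no discounting. Short paths can be padded with one-action states, so $H=2$ is the model of [17].

The first-best welfare is defined by
$$W_m=r_m,\qquad W_s=\max_a\Big\{\sum_xF_{a,x}W_x-c_a\Big\}.$$
We write $\mathit{WEL}$ for its value at the root.

### 2.2 Contracts and Agent's Behavior

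#### 2.2.1 Contracts

**Standard contract.** A principal who sees only the outcome pays $t_m\ge0$ at outcome $m$. Her optimal profit is $\textit{OPT-Standard}$.

**Commitment contract.** A principal who sees the states may, after any history, run a public lottery, make a nonnegative transfer, and then either terminate or recommend an action. Termination produces no reward and no further costs. Her optimal profit is $\textit{OPT-Commit}$. This class includes standard, pay-halfway and terminate-halfway contracts.

**Credible contract.** The principal has the same instruments, but the parties can replace the remaining contract at any state. Her optimal profit, defined next, is $\textit{OPT-Credible}$.

#### 2.2.2 Agent's Behavior

We describe a continuation contract by a pair $(u,v)$, the agent's expected utility and the principal's expected profit. The agent follows a recommendation whenever it is a best response.

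At an outcome $m$, let $\mathcal C_m=\mathcal A_m=\mathcal E_m=\{(y,r_m-y):y\ge0\}$. Now let $s$ be nonterminal, and suppose the pairs in $\mathcal B_x$ are available at each successor $x$. Let $\Phi_s(\mathcal B)$ be the convex hull of the termination pairs $(y,-y)$, $y\ge0$, and the pairs
$$\Big(y+\sum_xF_{a,x}u_x-c_a,\ \ -y+\sum_xF_{a,x}v_x\Big),\tag{1}$$
where $y\ge0$, $(u_x,v_x)\in\mathcal B_x$, and $a$ maximizes $\sum_xF_{a,x}u_x-c_a$. Define
$$\mathcal C_s=\Phi_s(\mathcal C),\qquad \mathcal A_s=\Phi_s(\mathcal E),\qquad \mathcal E_s=\{\text{Pareto-efficient points of }\mathcal A_s\}.$$
Here a point is efficient if no other point is at least as large in both coordinates. The set $\mathcal C_s$ describes commitment contracts, and we call the elements of $\mathcal E_s$ *credible pairs*. The profits $\textit{OPT-Commit}$ and $\textit{OPT-Credible}$ are the suprema of $v$ over these two sets at the root.

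A *one-step pair* is a pair of the form (1) with $y=0$ and $(u_x,v_x)\in\mathcal E_x$ for all $x$. We call $u_x$ the *promise* at $x$.

**Lemma 1.** *Each $\mathcal E_s$ is the graph of a concave, piecewise linear, strictly decreasing function $V_s$ on $[\rho_s,\infty)$, where $0\le\rho_s\le W_s$. Write $P_s=V_s(\rho_s)$. Then:*

1. *$u+V_s(u)$ is nondecreasing, and it equals $W_s$ for $u\ge W_s$.*
2. *Every $(u,v)\in\mathcal A_s$ satisfies $v\le V_s(\max\{u,\rho_s\})$.*
3. *If $s$ is nonterminal, every credible pair is a convex combination of one-step pairs.*
4. *If $W_s>0$, then $P_s>0$.*

Thus $P_s$ is the best credible profit at $s$. We call $\rho_s$ the *rent* of $s$, since no credible contract gives the agent less once $s$ is reached.

#### 2.2.3 An Example

**Example 1.** A contractor chooses between two designs, both at zero cost. The routine design leads to a distinct outcome worth $8$. The ambitious design leads to a state with the following final actions, where success is worth $20$ and failure is worth nothing.

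| Final action | Cost | Success probability |
|---|---|---|
| null | 0 | 0.2 |
| effort | 12 | 1 |

A client who does not inspect the design can pay nothing, recommend the routine design and earn $8$. A tiny payment for the routine outcome would make the contractor's preference strict.

Now suppose she sees that the ambitious design was chosen. Termination earns her $0$, and continuing without pay earns her $4$. Paying $15$ on success induces effort, earns her $5$ and leaves the contractor $3$. The contractor can therefore secure $3$, and the client must concede that much for the routine design too. Observation lowers her profit from $8$ to $5$.

## 3 Upper Bound Results

We first compare credible contracts with the welfare. Complete proofs of all results are in the appendices.

**Theorem 1.** *In every $H$-stage process with at most $N$ actions per state,*
$$\mathit{WEL}\le 8NH^2\cdot\textit{OPT-Credible}.$$

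*Proof Sketch.* Raise the agent's promised utility from its lowest available level to the full welfare, at a speed equal to the principal's current profit. If this takes little time, the profit must be large somewhere. We measure the time by an integral, modified so that it is convex in the profit and vanishes where no welfare is lost.

When the promises at the successors move together, the agent may change actions many times. However, the promise vectors that induce a given action form a convex set. We can therefore replace the path by at most $N$ straight segments. By convexity, each segment costs only a constant more than the part of the path it replaces. The total time at a state with $h$ stages remaining is thus $O(Nh)$.

The lowest available promise is the rent inherited from the successors, which we bound by induction. Hence the ratio of welfare to profit grows by $O(Nh)$ at this stage. Summing over $h$ gives the result. ∎

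The next theorem shows that commitment matters only when some intermediate state has a large rent relative to its profit.

**Theorem 2.** *Let $\kappa\ge1$ satisfy $\rho_s+P_s\le\kappa P_s$ at every intermediate state. Then*
$$\textit{OPT-Standard}\le\textit{OPT-Commit}\le\kappa\cdot\textit{OPT-Credible}.$$
*For $H\ge2$, one can always take $\kappa=8N(H-1)^2$.*

*Proof Sketch.* Give weight $1/\kappa$ to the transfers of a commitment contract and the remaining weight to the full reward. Then repair the result backward, replacing each inefficient continuation by a credible one. Two linear inequalities survive both the repairs and the agent's changes of action. Together they preserve a $1/\kappa$ fraction of the profit. ∎

**Claim 1.** *Consider two-stage processes with $N_1$ initial actions and at most $N_2$ final actions per state.*

1. *We have $\textit{OPT-Commit}\le N_2\cdot\textit{OPT-Credible}$. The factor $N_2$ is best possible, even for $N_1=2$ and with $\textit{OPT-Standard}$ on the left.*
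2. *If $N_1=1$, then $\textit{OPT-Commit}=\textit{OPT-Credible}$.*

**Remark 1.** Zhang and Fang distinguish information about the quality of a state from information about the initial action. In their stochastic first-stage process, which carries only the first kind, observation is harmless. The tight examples for Claim 1 are tree processes with a deterministic first stage. There the outcome eventually reveals the state, so the entire loss comes from learning it early.

## 4 Lower Bound Results

Each stage adds only $N$ actions, which might suggest a loss of order $NH$. In fact, Theorem 1 is tight, even in comparison with a principal who observes no intermediate state.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $N,H\ge2$, some $H$-stage process with at most $N$ actions per state satisfies*
$$\textit{OPT-Standard}=\mathit{WEL}\ge cNH^2\cdot\textit{OPT-Credible}>0.$$

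*High-Level Idea.* We combine two projects. In project $X$, the best credible contract gives the agent a large rent and the principal a constant profit. In project $Z$, the principal can earn more than that constant only by destroying $\Omega(NH)$ units of welfare.

Let the agent choose between them. He can always collect the rent of $X$, so the principal cannot hold him to the low utility that makes $Z$ more profitable. We can thus give $Z$ an additional $\Omega(NH)$ of welfare without raising her profit. One further stage converts this welfare into rent. The result is a new project $X$, and we repeat $\Omega(H)$ times.

The construction of $Z$ needs care, because a lottery with a very harsh contract could raise the profit at little cost in welfare. We rule out harsh contracts by building $Z$ on a shorter project that already has a large rent. ∎

**Remark 2.** In these processes, the uninformed principal needs no commitment to refrain from making new offers. She pays nothing, and the agent takes a free path to a sure reward equal to $\mathit{WEL}$. Given that he is on this path, no offer would raise her profit. The informed principal loses because she would notice a deviation and respond to it.

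## 5 Complexity Results

By Theorem 1, the easily computed number $\mathit{WEL}/(8NH^2)$ approximates $\textit{OPT-Credible}$ from below within a factor $8NH^2$. Improving this by more than a constant factor is intractable. Here $H$ is part of the input, numbers are rational and written in binary, and hardness is under polynomial-time Turing reductions.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for every fixed $N\ge2$. Among processes with $\textit{OPT-Standard}=\mathit{WEL}>0$, it is #P-hard to distinguish*
$$\textit{OPT-Credible}=\mathit{WEL}\qquad\text{from}\qquad\textit{OPT-Credible}\le\frac{\mathit{WEL}}{\max\{2,\,cNH^2\}}.$$
*For $N=2$ and rewards in $[0,1]$, it is also #P-hard to approximate $\textit{OPT-Credible}$ within an additive error of $1/200$.*

*Proof Sketch.* We build a process in which incentive constraints force the promised utility to follow a random subset sum. Its optimal profit encodes a count of knapsack solutions. We then add an alternative with a prescribed profit and a large rent. Whether that rent becomes unavoidable depends on which profit is larger, however small the difference. The construction of Theorem 3 amplifies the rent if it is present and leaves it at zero otherwise. ∎

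## 6 Conclusion

When contracts can be renegotiated, observing intermediate states can cost the principal a factor $\Theta(NH^2)$, and no more. The same factor is the worst-case gap between welfare and credible profit, and the threshold for approximating that profit efficiently.

Our constants are far apart, and the hard instances use exponentially small probabilities. The upper bounds use public lotteries. We leave open the corresponding bounds for deterministic contracts, and for partial observation, where the parties would renegotiate with different information.

## Appendix A: Upper Bound Results

The *depth* of a state is the largest number of transitions from it to an outcome.

### A.1 Proof of Lemma 1

We use induction on depth. At an outcome, $\rho_m=0$ and $V_m(u)=r_m-u$.

Let $s$ be nonterminal. Every pair in $\mathcal A_s$ satisfies $u+v\le W_s$. It also satisfies $u\ge0$, because promises are nonnegative and a null action exists. Promising $W_x+y$ at every successor gives the one-step pair $(W_s+y,-y)$ for each $y\ge0$.

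Let $\mathcal A_s^\downarrow$ be obtained from $\mathcal A_s$ by allowing $v$ to be lowered. In (1), replace each $\mathcal E_x$ by the polyhedron below its graph. For a fixed action, the resulting pairs form an affine image of a polyhedron, and hence a polyhedron. If it is nonempty, its recession cone is generated by $(1,-1)$ and $(0,-1)$: these directions are feasible, and the two inequalities above exclude all directions outside their cone. The same holds for the lowered termination pairs. The convex hull of finitely many polyhedra with a common recession cone is a polyhedron, so $\mathcal A_s^\downarrow$ is one.

Its upper boundary is a concave, piecewise linear function on $[0,\infty)$ that equals $W_s-u$ for $u\ge W_s$. Let $\rho_s$ be the largest maximizer of this function, and let $V_s$ be its restriction to $[\rho_s,\infty)$. The graph of $V_s$ is $\mathcal E_s$. By concavity, all slopes are at least $-1$. This proves the first assertion and parts 1 and 2.

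For part 3, every generator of $\mathcal A_s$ is weakly dominated by a one-step pair. A termination pair is dominated by $(W_s+y,-y)$. In (1), we can add $y$ to every promise instead of paying it immediately. This preserves the best responses and, by part 1, does not lower the profit. Thus a credible pair is weakly dominated by a convex combination of one-step pairs. By efficiency, it equals that combination.

For part 4, promise $u_x=W_x-\theta(W_x-\rho_x)$ with $\theta>0$ small. Every best response is then a first-best action, so it reaches some $x$ with $W_x>0$ with positive probability. By induction, $\rho_x<W_x$, and therefore $V_x(u_x)>0$. All other successors contribute nonnegative profit. ∎

### A.2 Proof of Theorem 1

Call $d=W_s-u$ the *shortfall* of a promise. Define
$$D_s=W_s-\rho_s,\qquad f_s(d)=V_s(\max\{W_s-d,\rho_s\})\quad(d\ge0).$$
By Lemma 1, $f_s$ is concave and nondecreasing, with $f_s(0)=0$ and $f_s\le P_s$. If $W_s>0$, then $f_s(d)>0$ for all $d>0$.

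For $v,w>0$, let
$$\gamma(v,w)=\max\Big\{0,\ \max_{\mu\ge2/w}(2\mu-\mu^2v)\Big\}=\begin{cases}1/v,&v\le w/2,\\ 4(w-v)/w^2,&w/2\le v\le w,\\ 0,&v\ge w.\end{cases}$$
The first expression shows that $\gamma$ is convex and nonincreasing in $v$, nondecreasing in $w$, and at most $1/v$. It also shows that $\gamma(\ell v,\ell w)=\gamma(v,w)/\ell$. The second shows that $\gamma$ is continuous and piecewise smooth, with $\partial\gamma/\partial w\le4/w^2$.

For $0\le\alpha\le\beta$, define
$$\Psi_s(\alpha,\beta)=\int_\alpha^\beta\gamma(f_s(z),z)\,dz,\qquad J_s(\alpha,\beta)=\int_\alpha^\beta\gamma(f_s(z),z-\alpha)\,dz.$$
Both are zero when $\alpha=\beta$, which is the only case needed when $W_s=0$. If $\ell=\beta-\alpha>0$, then
$$J_s(\alpha,\beta)=\int_0^1\gamma\big(f_s(\alpha+\theta\ell)/\ell,\ \theta\big)\,d\theta.\tag{2}$$

**Lemma 2.** *We have $J_s(\alpha,\beta)\le\Psi_s(\alpha,\beta)\le J_s(\alpha,\beta)+8$, and $\Psi_s(0,\beta)=J_s(0,\beta)$.*

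*Proof.* The first inequality follows from monotonicity in $w$, and the equality is immediate. For $\alpha>0$, we bound the difference between the two integrands.

Suppose $\alpha<z\le2\alpha$. Concavity gives $f_s(z)\le2f_s(\alpha)$. If $z-\alpha\ge4f_s(\alpha)$, both integrands therefore equal $1/f_s(z)$. Otherwise their difference is at most $1/f_s(\alpha)$. This range contributes at most $4$.

For $z>2\alpha$, the derivative bound shows that the difference is at most $4\alpha/(z-\alpha)^2$. This also integrates to at most $4$. ∎

For nonterminal $s$, define
$$u_s^\circ=\max_a\Big\{\sum_xF_{a,x}\rho_x-c_a\Big\},\qquad \overline D_s=W_s-u_s^\circ.$$
Every one-step pair gives the agent at least $u_s^\circ$. By Lemma 1(3), $\rho_s\ge u_s^\circ$, so $D_s\le\overline D_s$.

**Lemma 3.** *If $s$ is nonterminal and has depth at most $h$, then $\Psi_s(0,\overline D_s)\le(8N-7)h$.*

*Proof.* We may assume $W_s>0$, since otherwise $\overline D_s=0$. At an outcome, $f_m(z)=z$ on $[0,D_m]$, so $\Psi_m(0,D_m)=0$. By induction, every successor therefore satisfies
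$$\Psi_x(0,D_x)\le K:=(8N-7)(h-1).$$

*Step 1: a path of promises.* If $D_x>0$, let $d_x:[0,1]\to[0,D_x]$ be the inverse of the continuous, strictly increasing map
$$d\longmapsto\frac{\Psi_x(0,d)+d/D_x}{\Psi_x(0,D_x)+1}.$$
If $D_x=0$, let $d_x\equiv0$. For $\tau\le\tau'$,
$$\Psi_x(d_x(\tau),d_x(\tau'))\le(K+1)(\tau'-\tau).\tag{3}$$

Let $\Delta_a=W_s-\big(\sum_xF_{a,x}W_x-c_a\big)$. Under the promises $W_x-d_x(\tau)$, the agent's shortfall at $s$ is
$$z(\tau)=\min_a\Big\{\Delta_a+\sum_xF_{a,x}d_x(\tau)\Big\},$$
and his best responses are the minimizers. The function $z$ is nondecreasing, with $z(0)=0$ and $z(1)=\overline D_s$.

*Step 2: at most $N$ segments.* Let $T_a$ be the closed set of times at which $a$ is a best response. Set $\tau_0=0$. Given $\tau_{j-1}<1$, choose $a_j$ among the actions with $\tau_{j-1}\in T_a$ so that $\max T_a$ is largest. Set $\tau_j=\max T_{a_j}$.

The finitely many sets $T_a$ cover $[0,1]$. One of them contains a sequence decreasing strictly to $\tau_{j-1}$, and hence contains $\tau_{j-1}$. Thus $\tau_j>\tau_{j-1}$. The chosen actions are consequently distinct, and we reach time $1$ in at most $N$ steps.

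*Step 3: the cost of a segment.* Fix $j$ and write
$$a=a_j,\quad \alpha=z(\tau_{j-1}),\quad\beta=z(\tau_j),\quad \alpha_x=d_x(\tau_{j-1}),\quad \ell_x=d_x(\tau_j)-\alpha_x.$$
Then $\ell:=\beta-\alpha=\sum_xF_{a,x}\ell_x$. A segment with $\ell=0$ contributes nothing, so assume $\ell>0$.

Action $a$ is a best response at both ends of the straight segment $(\alpha_x+\theta\ell_x)_x$, $\theta\in[0,1]$. Incentive constraints are linear, so it is a best response throughout. Lemma 1(2) gives
$$f_s(\alpha+\theta\ell)\ge\sum_xF_{a,x}f_x(\alpha_x+\theta\ell_x).$$
The weights $\omega_x=F_{a,x}\ell_x/\ell$ sum to one. Dropping the nonnegative terms with $\omega_x=0$, we obtain
$$\frac{f_s(\alpha+\theta\ell)}{\ell}\ge\sum_{x:\,\omega_x>0}\omega_x\frac{f_x(\alpha_x+\theta\ell_x)}{\ell_x}.$$
Now use (2), the monotonicity and convexity of $\gamma$ in $v$, Lemma 2 and (3):
$$J_s(\alpha,\beta)\le\sum_x\omega_xJ_x(\alpha_x,\alpha_x+\ell_x)\le(K+1)(\tau_j-\tau_{j-1}).$$

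Finally, apply Lemma 2 to each segment and sum. The first segment starts at zero, so
$$\Psi_s(0,\overline D_s)\le K+1+8(N-1)=(8N-7)h.\qquad∎$$

We can now prove the theorem. Let $G_h=1+(4N-3)h(h+1)$. We show that $W_s\le G_hP_s$ at every state of depth at most $h$. This is clear for outcomes and for states with $W_s=0$.

For any other state, $\gamma(f_s(z),z)=1/f_s(z)\ge1/P_s$ whenever $z\ge2P_s$. Lemma 3 therefore yields
$$\overline D_s\le\big((8N-7)h+2\big)P_s.$$
Let $a$ attain $u_s^\circ$. Promising $\rho_x$ at every successor induces $a$, so $\sum_xF_{a,x}P_x\le P_s$. By induction, $\rho_x\le W_x-P_x\le(G_{h-1}-1)P_x$. Hence $u_s^\circ\le(G_{h-1}-1)P_s$, and
$$W_s=u_s^\circ+\overline D_s\le\big(G_{h-1}+(8N-7)h+1\big)P_s\le G_hP_s.$$
Since $G_H\le8NH^2$, the theorem follows. ∎

### A.3 Proof of Theorem 2

Assume $\kappa>1$; the case $\kappa=1$ follows by taking a limit. Let $\delta=1/\kappa$. Say that $(u',v')$ *covers* $(u,v)$ if
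$$u'\ge u+(1-\delta)v\qquad\text{and}\qquad u'-(\kappa-1)v'\le u.\tag{4}$$
These inequalities imply $v'\ge\delta v$.

We show by induction that every pair in $\mathcal C_s$ is covered by a pair in $\mathcal A_s$, and by a pair in $\mathcal E_s$ if $s$ is not the root. At an outcome, the transfer $\delta y+(1-\delta)r_m$ covers the transfer $y$.

At a nonterminal state, covering is preserved by convex combinations, so it suffices to treat the generators. The termination pair $(y,-y)$ is covered by $(\delta y,-\delta y)$.

Suppose $(u,v)$ has the form (1), with action $a$. Replace $y$ by $\delta y$, and replace each $(u_x,v_x)$ by a credible pair $(u'_x,v'_x)$ that covers it. Let $b$ be a best response to the new promises, and let $(u',v')\in\mathcal A_s$ be the resulting pair. Since the agent could still choose $a$,
$$u'\ge\delta y+\sum_xF_{a,x}u'_x-c_a\ge u+(1-\delta)v.$$
Since $a$ was a best response to the original promises,
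$$u'-(\kappa-1)v'=y+\sum_xF_{b,x}\big(u'_x-(\kappa-1)v'_x\big)-c_b\le y+\sum_xF_{b,x}u_x-c_b\le u.$$

It remains to make this pair credible when $s$ is intermediate. If $u'\ge\rho_s$, raise $v'$ to $V_s(u')$, which preserves (4). Otherwise use $(\rho_s,P_s)$. The first inequality holds because $\rho_s>u'$. The second holds because $\rho_s-(\kappa-1)P_s\le0\le u$.

At the root, we obtain $\textit{OPT-Credible}\ge\delta\cdot\textit{OPT-Commit}$. The last assertion follows by applying Theorem 1 at each intermediate state. ∎

### A.4 Proof of Claim 1

At a state of depth one, $W_s\le N_2P_s$. We recall the argument of [7]. Under the linear contract with share $\alpha$, the agent's utility rises from $0$ to $W_s$ in at most $N_2$ linear pieces. On a piece $[\alpha,\alpha']$ with expected reward $R$, it rises by $(\alpha'-\alpha)R\le(1-\alpha)R\le P_s$. Theorem 2 now gives the bound in part 1. Tightness is trivial for $N_2=1$ and is shown in Appendix B.3 for $N_2\ge2$.

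For part 2, we have $\mathcal C_x=\mathcal A_x$ at states of depth one. With a single initial action $a$, the commitment profit is thus at most $\sum_xF_{a,x}P_x$. Promising $\rho_x$ at every successor attains this value. ∎

## Appendix B: Construction of Instances

### B.1 Building Blocks

For a process $Y$, we write $W(Y)$, $\rho(Y)$, $P(Y)$ and $V_Y$ for the quantities at its root. Let $e(Y)$ be the largest profit of a credible pair with $u+v=W(Y)$. By Lemma 1(1), the pair $(W(Y)-d,d)$ is credible for every $d\le e(Y)$. Any one-step pair with $u+v=W(Y)$ is credible.

Call $Y$ a *trap* if $\rho(Y)+P(Y)=W(Y)>0$, and call $W(Y)/P(Y)$ its *ratio*. All credible pairs of a trap attain the full welfare, so $e(Y)=P(Y)$. A single outcome with positive reward is a trap of ratio $1$.

**Scaling.** Multiplying all costs and rewards by $\theta>0$ gives a process $\theta Y$. All pairs are multiplied by $\theta$.

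**Chance states.** Let $0\le q<1$. Consider a state with only a null action, which leads to $Y/(1-q)$ with probability $1-q$ and to an outcome of reward $r$ otherwise. Its one-step pairs are $(u+qy,\ V_Y(u)+qr-qy)$ with $y\ge0$. By Lemma 1, its credible pairs form the graph of $V_Y+qr$ on $[\rho(Y),\infty)$. The case $q=0$ shows that padding changes nothing.

**Safe option.** The process $\mathrm{Safe}(Y)$ has a new root with two free actions. One leads to $Y$, and the other to an outcome of reward $W(Y)>0$. Every one-step pair gives the agent at least $\rho(Y)$. Promising $\rho(Y)$ at both successors and recommending the sure reward gives $(\rho(Y),W(Y)-\rho(Y))$. Thus $\mathrm{Safe}(Y)$ is a trap with the same welfare and rent as $Y$.

Under the standard contract that pays nothing, choosing the sure reward is a best response. Hence $\textit{OPT-Standard}=\mathit{WEL}$ in $\mathrm{Safe}(Y)$.

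**Ladder.** Let $k\ge2$, $\lambda>1$ and $0<\pi\le\lambda W(Y)$. Put $p=\pi(1-1/\lambda)$. The process $\mathrm{Lad}(Y;k,\pi,\lambda)$ has a new root with actions $i=0,\dots,k-1$. Action $i$ leads to $\lambda^{k-1}Y$ with probability $q_i=\lambda^{i-k+1}$, and otherwise to an outcome of reward zero. Its cost is
$$(\lambda^i-1)W(Y)-ip.$$
This is zero for $i=0$, and it is nonnegative because $\lambda^i-1\ge i(\lambda-1)$. We omit $\lambda$ when it equals $2$.

**Lemma 4.** *The process $L=\mathrm{Lad}(Y;k,\pi,\lambda)$ has welfare $W(Y)+(k-1)p$. Moreover:*

1. *Every one-step pair of $L$ either has profit at most $\pi$, or equals $(u+y',v-y')$ for a credible pair $(u,v)$ of $Y$ and some $y'\ge0$.*
2. *If $e(Y)\ge\pi/\lambda$, then $e(L)\ge\pi$. If also $P(Y)\le\pi$, then $L$ is a trap with profit $\pi$.*
3. *If $\rho(Y)=0$ and $P(Y)>\pi$, then $\rho(L)=0$ and $P(L)=P(Y)$.*

*Proof.* Write $W=W(Y)$. Action $i$ has first-best welfare $W+ip$, which gives the first assertion.

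Promise $\lambda^{k-1}(W-d)$ at the copy of $Y$ and $y\ge0$ at the zero outcome. Action $i$ gives the pair
$$\big(W+ip-\lambda^id+(1-q_i)y,\ \ \lambda^iV_Y(W-d)-(1-q_i)y\big).$$
The agent's gain from choosing $i$ instead of $i-1$ is
$$(1-1/\lambda)(\pi-\lambda^id)-(q_i-q_{i-1})y.\tag{5}$$

If $i\ge1$ is a best response, then (5) gives $\lambda^id\le\pi$. Since $V_Y(W-d)\le d$, the profit is at most $\pi$. Action $0$ gives a pair of the second kind in part 1.

For part 2, take $y=0$ and $d=\pi/\lambda^{k-1}\le e(Y)$. All the gains (5) are nonnegative, so action $k-1$ is a best response. It gives $(W(L)-\pi,\pi)$. If $P(Y)\le\pi$, part 1 shows that no pair has a larger profit, so $L$ is a trap.

For part 3, take $y=0$ and $d=W\ge P(Y)>\pi$. All the gains (5) are negative, so we obtain $(0,P(Y))$. By part 1 and the strict monotonicity of $V_Y$, every one-step pair with positive agent utility has a smaller profit. Lemma 1(3) completes the proof. ∎

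### B.2 Amplifying the Rent

**Lemma 5.** *Let $N\ge2$, let $h\ge1$ be an integer, and let $g\ge\max\{2,Nh^2/182\}$. There is a number $g'\ge\max\{2,N(2h)^2/182\}$ and a transformation $X\mapsto X'$ such that:*

1. *If $X$ is a trap of ratio $g$, then $X'$ is a trap of ratio $g'$.*
2. *If $X$ is a trap of ratio $1$, then so is $X'$.*

*The transformation depends only on $N$, $h$, $g$ and $W(X)$. It rescales $X$ and adds at most $6h$ stages and $O(h^2)$ states, each with at most $N$ actions. Its output has the form $\mathrm{Safe}(\cdot)$.*

*Proof.* **Construction.** Let $B=Nh/14$. Scale $X$ to have welfare $16g$, and apply $\mathrm{Lad}(\,\cdot\,;N,2)$ a total of $2h$ times. Call the result $Z$. Then
$$W(Z)=16g+2h(N-1)\ge16g+14B.$$

Let $X_0$ be $X$ scaled to have welfare $3g$, and put $\pi_j=3+j/h$. For $j=1,\dots,h$, let $Y_j$ have a new root with two actions. A null action leads to $X_{j-1}$. The other action leads to a copy of $Z$ and costs
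$$c_j=W(Z)-W(X_{j-1})-B.$$
Define $X_j=\mathrm{Lad}(Y_j;2,\pi_j)$ and $X'=\mathrm{Safe}(X_h)$. The welfare values satisfy
$$W(Y_j)=W(X_{j-1})+B,\qquad W(X_j)=W(Y_j)+\pi_j/2.$$
The costs $c_j$ are nonnegative. Indeed, $hB=Nh^2/14\le13g$, so
$$W(X_{j-1})+B\le3g+hB+2h\le16g+2h\le W(Z).$$

Set $g'=W(X_h)/4$. Since $W(X_h)\ge3g+\pi_h/2\ge8$, we have $g'\ge2$. Also,
$$g'\ge\frac{3g+hB}{4}\ge\frac{3+13}{4}\cdot\frac{Nh^2}{182}=\frac{N(2h)^2}{182}.$$

**Case 1: $X$ has ratio $g$.** The trap on which $Z$ is built has profit $16$. Repeated use of Lemma 4(2) gives $e(Z)\ge2$. We claim that every credible pair of $Z$ satisfies
$$u+v+B(v-2)\le W(Z).\tag{6}$$
We keep the right side fixed and argue along the $2h$ ladders. In the underlying trap, $u+v=16g$ and $v\le16$, so (6) holds. At each ladder, it holds for every pair with $v\le2$, because $u+v\le W(Z)$. It is preserved by adding $(y',-y')$ with $y'\ge0$, and by convex combinations. Lemmas 4(1) and 1(3) prove the claim.

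We now show that each $X_j$ is a trap with profit $\pi_j$. This holds for $j=0$. Assume it for $j-1$, and consider a one-step pair of $Y_j$. If the agent chooses $X_{j-1}$, the profit is at most $\pi_{j-1}$. If he chooses $Z$ with continuation pair $(u,v)$, his incentive constraint gives
$$u-c_j\ge\rho(X_{j-1})=W(X_{j-1})-\pi_{j-1}.$$
Equivalently, $u\ge W(Z)-B-\pi_{j-1}$. If $v>\pi_{j-1}\ge3$, then $u+v+B(v-2)>W(Z)$, contradicting (6). Thus $P(Y_j)\le\pi_{j-1}<\pi_j$.

Next, promise $W(Z)-2$ at $Z$ and $\rho(X_{j-1})$ at $X_{j-1}$. The agent chooses $Z$, and the resulting pair is $(W(Y_j)-2,2)$. Hence $e(Y_j)\ge2\ge\pi_j/2$. By Lemma 4(2), $X_j$ is a trap with profit $\pi_j$.

In particular, $X_h$ has profit $4$, so $X'$ is a trap of ratio $g'$.

**Case 2: $X$ has ratio $1$.** Lemma 4(3) gives $\rho(Z)=0$. We show that $\rho(X_j)=0$ and $P(X_j)\ge3g$ for all $j$. This holds for $j=0$.

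In $Y_j$, promise $0$ at $X_{j-1}$ and $c_j$ at $Z$. Both actions are best responses, so $(0,P(X_{j-1}))$ and $(0,V_Z(c_j))$ are one-step pairs. A one-step pair with agent utility $u>0$ has profit $V_{X_{j-1}}(u)$ or $V_Z(c_j+u)$, which is strictly smaller than the profit of the corresponding pair above. Therefore $\rho(Y_j)=0$ and $P(Y_j)\ge3g>4\ge\pi_j$. Lemma 4(3) completes the induction. Thus $X'$ is a trap with zero rent.

**Size.** The construction contains $h+1$ scaled copies of $X$ and $O(h^2)$ other states. Keep one copy of the largest scale. Replace every other copy by a chance state that leads to the retained copy with the appropriate probability, and to reward zero otherwise. The chance state has the same welfare and credible pairs as the copy it replaces, so the analysis is unchanged. The added depth is at most $1+2h+2h+1\le6h$. ∎

### B.3 Tight Counterexamples

*Tightness in Claim 1.* Let $O$ be a single outcome of reward $1$. By Lemma 4(2), the two-stage process $\mathrm{Safe}(\mathrm{Lad}(O;N_2,1,\lambda))$ has
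$$\textit{OPT-Credible}=1,\qquad\textit{OPT-Standard}=1+(N_2-1)(1-1/\lambda).$$
The ratio tends to $N_2$ as $\lambda\to\infty$. ∎

*Proof of Theorem 3.* We take $c=1/30000$. For $2\le H\le5$, the preceding process with $N_2=N$ and $\lambda=2$ suffices.

For $H\ge6$, apply $\mathrm{Lad}(\,\cdot\,;N,1)$ twice to $O$, and then apply $\mathrm{Safe}$. This gives a trap of ratio $N$ and depth $3$. Let $t$ be the largest integer with $6\cdot2^t\le H$. Apply Lemma 5 a total of $t$ times, with $h=1,2,\dots,2^{t-1}$.

The resulting trap has depth at most $3+6(2^t-1)\le H$. Since $2^t>H/12$, its ratio is at least
$$\frac{N4^t}{182}\ge\frac{NH^2}{182\cdot144}\ge cNH^2.$$
It has the form $\mathrm{Safe}(\cdot)$, so $\textit{OPT-Standard}=\mathit{WEL}$. ∎

## Appendix C: Complexity Results

*Proof of Theorem 4.* Given positive integers $w_1,\dots,w_n$ and a capacity, counting the subsets whose sum is at most the capacity is #P-hard (see [12]). Halman et al. [10] use sums of independent random variables in a similar way to prove hardness of inventory control. Here the sum will arise from incentive constraints.

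Let $\Lambda=\sum_iw_i$, and let $\sigma$ be the sum of a uniformly random subset. For integers $0\le b\le\Lambda$, define $Q(b)=\mathbb E[(b-\sigma)_+]$. For $b\ge1$, the number of subsets with sum at most $b-1$ is $2^n(Q(b)-Q(b-1))$. Since $Q(b)$ is a multiple of $2^{-n}$ in $[0,b]$, binary search shows that the following problem is #P-hard: given $1\le b\le\Lambda$ and a rational $\xi\in[0,b]$, decide whether $Q(b)\ge\xi$.

**Step 1: encoding $Q(b)$ in a profit.** Let $T_0$ be a one-stage process with rewards $3b$ for success and $0$ for failure. Its null action succeeds with probability $1/2$. Its other action costs $b$ and always succeeds.

The null action gives the pairs with $u\ge0$ and $u+v=3b/2$. The costly action requires a success payment of at least $2b$, and gives the pairs with $u\ge b$ and $u+v=2b$. Hence $\rho(T_0)=0$ and
$$V_{T_0}(u)=2b-u-\tfrac12(b-u)_+.$$

To construct $T_i$, let $q_i=w_i/(2\Lambda)$ and create two chance states, *low* and *high*. Each leads to the same copy of $T_{i-1}/(1-q_i)$ with probability $1-q_i$. Otherwise, low ends with reward $0$ and high ends with reward $4\Lambda$. Writing $V=V_{T_{i-1}}$, their credible pairs are the graphs of $V$ and $V+2w_i$ on $[0,\infty)$.

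The root of $T_i$ has two actions. The null action leads to low. The other costs $w_i/2$ and leads to low or high with equal probability. It is a best response exactly when $u_{\rm high}-u_{\rm low}\ge w_i$, and it then gives the agent
$$u=\tfrac12(u_{\rm high}+u_{\rm low}-w_i).$$
For fixed $u\ge0$, concavity shows that the best such promises are $u_{\rm low}=u$ and $u_{\rm high}=u+w_i$. They give profit
$$\tfrac12\big(V(u)+V(u+w_i)\big)+w_i.\tag{7}$$
Because the slopes of $V$ are at least $-1$, this exceeds the profit $V(u)$ from the null action. Expression (7) is concave and strictly decreasing in $u$. It therefore equals $V_{T_i}(u)$, and $\rho(T_i)=0$.

Let $T=T_n$, which has depth $2n+1$. By induction,
$$V_T(u)=\mathbb E[V_{T_0}(u+\sigma)]+\Lambda=W(T)-u-\tfrac12\mathbb E[(b-u-\sigma)_+],$$
where $W(T)=2b+\Lambda/2$. In particular,
$$P(T)=W(T)-Q(b)/2,\qquad e(T)\ge W(T)-b\ge W(T)/2.$$

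**Step 2: turning the comparison into a rent.** Put $\pi=W(T)-\xi/2$. Apply $\mathrm{Lad}(\,\cdot\,;N,\pi)$ twice to $T$, and then apply $\mathrm{Safe}$. The resulting trap $X$ has depth $2n+4$ and welfare $W(T)+(N-1)\pi$. Let $g=W(X)/\pi$, so that $g\ge N$.

If $Q(b)\ge\xi$, then $P(T)\le\pi$, and Lemma 4(2) shows that $X$ has ratio $g$. If $Q(b)<\xi$, then $P(T)>\pi$, and Lemma 4(3) shows that $X$ has ratio $1$.

This already proves the additive statement. Since $\prod_i(1-q_i)\ge1/2$, all rewards of $T$ are at most $8\Lambda$. For $N=2$, all rewards of $X$ are therefore at most $32\Lambda$. The two possible values of $P(X)$ are $\pi$ and $W(T)+\pi$, which differ by at least $\Lambda/2$. After scaling by $1/(32\Lambda)$, the rewards lie in $[0,1]$ and the two values differ by at least $1/64$. An estimate with error $1/200$ distinguishes them.

**Step 3: amplification.** Let $t$ be the least integer with $2^t\ge n+2$. Apply Lemma 5 with $h=1,2,\dots,2^{t-1}$, starting from $X$ and the known number $g$. The construction does not depend on which case holds.

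The final process has depth $H\le2n+4+6\cdot2^t\le8\cdot2^t$ and satisfies $\textit{OPT-Standard}=\mathit{WEL}$. If $Q(b)<\xi$, its ratio is $1$. Otherwise its ratio is at least
$$\max\{2,N4^t/182\}\ge\max\{2,NH^2/30000\}.$$

The process has $O(n^2)$ states. All welfare values and parameters are given by the explicit rational formulas above. Each of the $O(\log n)$ amplifications rescales its input by a rational number of polynomial length. The reduction therefore runs in polynomial time. ∎
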